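# The Exact Range of Regret in Locally Private Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret in Gaussian process (GP) bandit optimization is usually described by the maximum information gain $\gamma_T$ of the kernel. We determine what $\gamma_T$ implies when each user's decision set and reward must be locally private. If $\gamma_T$ has growth exponent $g\in(0,1)$, the minimax regret against adaptive decision sets has exponent between $\max\{\frac{1+g}{2},\frac{1+4g}{2+4g}\}$ and $\frac{1+5g}{2+4g}$, and every value in this interval occurs. The upper bound holds for all continuous kernels and uses one bit per user. For every eigenvalue sequence, we construct a stationary kernel that matches this bound up to logarithms. Stationary kernels with identical eigenvalues can therefore have polynomially different private regret, and we show that this persists with i.i.d. decision sets.

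## 1 Introduction

In GP bandit optimization (Srinivas et al., 2010), a learner repeatedly chooses an action from a decision set and observes a noisy value of an unknown function. In personalized applications, both the decision set and the reward describe an individual. Dubey (2021) introduced *locally joint differential privacy* (local JDP) for this setting: users choose actions on their own devices, and the server receives only privatized reports.

Using uniform kernel approximations, Dubey obtained $\widetilde O(T^{3/4})$ regret for the squared-exponential kernel and conjectured that this exponent is necessary. That paper also asked for lower bounds and for a treatment of non-stationary kernels. Behind these questions is a general one: what replaces the non-private rate $\sqrt{T\gamma_T}$ under local privacy?

**Contributions.** First, we show that every continuous kernel admits an $\alpha$-locally private protocol with regret
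$$O\Big(\min_{N}\Big\{T\sqrt{\gamma_N/N}+(1+\gamma_N)^{3/2}\sqrt T\,\frac{\ln T}{\alpha}\Big\}\Big).$$
No assumption is made on stationarity, eigenfunctions, or the size or distribution of the decision sets (Theorem 1 and Corollary 1).

Second, for every eigenvalue sequence, we give a stationary kernel on $[0,1]$ for which Theorem 1 is tight (Theorem 2). The proof hides a good action among decoys drawn from the server's own posterior.

Third, we determine all regret exponents compatible with a given growth of $\gamma_T$ (Theorem 3). They form a nondegenerate interval, so no function of the information gain characterizes private regret. The interval also shows exactly when the information gain forces, or rules out, the conjectured exponent $3/4$ (Remark 2).

**Organization.** Sections 2 and 3 cover prior work and the model. Section 4 gives the upper bound, Section 5 the lower bounds, and Section 6 the range of exponents. Proofs that are only sketched in the main text are given in full in the appendix.

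## 2 Related Work

**Gaussian Process Bandits.** Without privacy, regret $\widetilde O(\sqrt{T\gamma_T})$ is achievable for oblivious decision sets of polynomial size (Valko et al., 2013). Scarlett et al. (2017) proved lower bounds for specific kernels. Ma and Scarlett (2026) proved an $\Omega(\sqrt{T\gamma_T/\log T})$ bound for every non-constant continuous kernel on a compact domain.

**Locally Private Bandit Learning.** Zhou and Tan (2021) study GP bandits in which only rewards are private. With private contexts in $m$-dimensional linear bandits, Chen and Rakhlin (2025) obtain $\widetilde O(\sqrt{m^3T}/\alpha)$ regret, and Chen et al. (2025) give efficient $\sqrt T$ algorithms for stochastic contexts. Theorem 1 recovers the former bound by a different argument, which passes to infinite dimension without amplifying the approximation error. Richard (2026) settles the tabular case, and our Proposition 1 uses that lower-bound construction.

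The closest kernel result is the $\widetilde O(\gamma_T\sqrt T/\alpha)$ bound of Pavlovic et al. (2025). It assumes i.i.d. contexts, a sampler for them, and bounded eigenfunctions, and its exponent is below one only for $g<1/2$. Our exponent is below one for all $g<1$ and is smaller for $g>1/4$. For $g<1/4$, Theorem 2 shows that their bound cannot hold in our general setting.

**Techniques.** The upper bound uses minimax duality as in Bubeck et al. (2015), the comparison of regret with information of Russo and Van Roy (2016), and a posterior log-determinant potential as in Hamidi and Bayati (2023). The one-bit mechanism is a variant of those of Duchi et al. (2018) and Bassily and Smith (2015). Section 6 uses adaptive partitions (Birman and Solomyak, 1967) and interval aggregation in the style of Lepski (1991).

## 3 Preliminaries

**Notation.** Throughout, $\alpha\in(0,1]$, $0\le\beta\le T^{-2}$, $n=\alpha^2T\ge1$, and $T$ exceeds an absolute constant. The positive constants $c,C$ may change between lines. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\ln T$ and constants depending on the kernel. We set $0/0=0$ and $\max\emptyset=-\infty$.

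**GP Bandit Optimization.** Let $k$ be a continuous kernel on a compact metric space $\mathcal D$, with $k(x,x)\le1$. The reward function satisfies $\|f\|_k\le1$. Thus, for any feature map with $k(x,x')=\langle\phi(x),\phi(x')\rangle$, we have $f=\langle\theta,\phi\rangle$ with $\|\theta\|\le1$.

**Definition 1 (Local JDP).** Round $t$ of a protocol has three steps.

1. The environment gives client $t$ a finite nonempty set $D_t\subseteq\mathcal D$. It may use $f$ and everything played or sent in earlier rounds, but it does not see the server's coins.
2. Using earlier reports and its coins, the server sends a policy $\pi_t$ and a mechanism $\mathcal M_t$.
3. The client plays $x_t\sim\pi_t(\cdot|D_t)$ in $D_t$, receives $y_t\in[-1,1]$ with conditional mean $f(x_t)$, and reports $Z_t\sim\mathcal M_t(\cdot|D_t,x_t,y_t)$.

The protocol is $(\alpha,\beta)$-locally JDP if $\mathcal M_t(E|w)\le e^\alpha\mathcal M_t(E|w')+\beta$ for all rounds, events $E$ and inputs $w,w'$.

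We write $\mathfrak R_k(T)$ for the minimax value of $\mathbb E\sum_t[\max_{D_t}f-f(x_t)]$ over these protocols. All our upper bounds hold with $\beta=0$.

**Definition 2 (Information Gain and Widths).** Let $\mathbf K$ denote the Gram matrix of a list of points. Define
$$\gamma_N=\max_{N\text{ points}}\tfrac12\ln\det(I+\mathbf K),\qquad b_M^2=\max_{M\text{ points}}\lambda_{\min}(\mathbf K).$$
The uniform approximation error $\epsilon_m$ is the infimum of $\sup_x\|\phi(x)-P\phi(x)\|$ over feature maps $\phi$ and orthogonal projections $P$ of rank $m$. For fixed $\alpha$, the growth exponents are
$$g(k)=\limsup_{T\to\infty}\frac{\ln\gamma_T}{\ln T},\qquad r(k)=\limsup_{T\to\infty}\frac{\ln\mathfrak R_k(T)}{\ln T}.$$

**Lemma 1 (Comparing Widths).**

(a) If $m\ge3\gamma_N$, then $\epsilon_m^2\le6\gamma_N/N$.

(b) For all $m,N$, we have $2\gamma_N\le m\ln(1+N)+N\epsilon_m^2$.

(c) If $a>0$ and $b_M\le M^{-a}$ for all large $M$, then $g(k)\le1/(2a+1)$.

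## 4 A Regret Bound for Every Kernel

### 4.1 One-Bit Protocols

In a *one-bit protocol*, the server sends a deterministic policy and a function $h(D,y)\in\{\pm1\}$. The client reports $h(D_t,y_t)$ with probability $e^\alpha/(1+e^\alpha)$, and its negative otherwise. Such a protocol is $(\alpha,0)$-locally JDP.

**Lemma 2 (Transmitting Vectors).** Let $v_1,\dots,v_4$ be functions of $(D,y)$ with values in Euclidean unit balls. The server can draw independent standard Gaussian vectors $\zeta_i$ and a random function $h$ so that $\hat v_i=Z\zeta_i$ satisfies
$$\mathbb E[\hat v_i\mid D,y]=c_\alpha v_i,\qquad c_\alpha=\tanh(\alpha/2)/\sqrt{2\pi}\ge\alpha/6.$$

We say that the client *transmits* these vectors. Call an environment *finite* if its actions lie in a fixed finite set, $f$ is drawn from a finite subset of the unit ball, and its rewards are $\pm1$.

**Lemma 3 (Duality).** Suppose that against each known, randomized, finite environment, some one-bit protocol has expected regret at most $V$. Then $\mathfrak R_k(T)\le V+C$, and a one-bit protocol attains this bound.

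### 4.2 UCB with Client-Side Posteriors

By Lemma 3, we may treat $f$ and the decision sets as random with a known law. Fix a rank-$m$ projection $P$ and identify its range with $\mathbb R^m$. Put $\vartheta=P\theta+\xi$, where $\xi\sim\mathcal N(0,I/(mT^2))$ is a fictitious variable independent of the interaction.

Let $\mathbb E_t$ condition on the server's coins and reports before round $t$. Let $\Sigma_t$ be the corresponding covariance of $\vartheta$, and set
$$z=\Sigma_t^{-1/2}(\vartheta-\mathbb E_t\vartheta),\qquad \mathbf H=(1,z)(1,z)^\top-I_{m+1}.$$

> **Algorithm 1 (round $t$).**
>
> **Server.** Draw $\upsilon$ uniformly from $[0,1]$ and set $R=\sqrt{2m/\max(\upsilon,1/T)}$. Send the policy and query that implement the following steps.
>
> **Client.**
> 1. Set $\mu(x)=\mathbb E_t[f(x)|D_t]$, $s(x)=\mathrm{Cov}_t(z,f(x)|D_t)$ and $\mathbf M_t=\mathbb E_t[\mathbf H|D_t]$.
> 2. Play $x_t\in\arg\max_{x\in D_t}\ \mu(x)+R\|s(x)\|$.
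> 3. Transmit $v_1=\dfrac{y_t-\mu(x_t)}2\dfrac{s(x_t)}{\|s(x_t)\|}$ and $v_2=\dfrac{\mathbf M_t}{\|\mathbf M_t\|_F}$.

The first vector conveys what the reward says about $f$. The second conveys what the decision set itself says about $f$.

### 4.3 Regret Analysis

**Theorem 1 (Regret Bound).** There is an absolute constant $C$ such that, for every kernel and every $m\ge1$,
$$\mathfrak R_k(T)\le T\epsilon_m+Cm^{3/2}\sqrt T\,\frac{\ln T}{\alpha}.$$

*Proof (Sketch).* If $\mathbf M_t$ is large, the decision set is informative and $v_2$ accounts for the round. Otherwise, regressing $f$ on $z$ leaves a residual whose supremum has mean at most about $\epsilon_m$, and $v_1$ accounts for the exploration. In both cases the remaining regret is at most $\widetilde O(m/\alpha)$ times the square root of the expected decrease in $\ln\det\Sigma_t$. The total decrease is $O(m\ln T)$. ∎

Lemma 1(a) converts this to information gain.

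**Corollary 1.** For every $N\ge1$,
$$\mathfrak R_k(T)\le T\sqrt{6\gamma_N/N}+C(1+\gamma_N)^{3/2}\sqrt T\ln T/\alpha.$$

For the squared-exponential kernel, $\gamma_N$ is polylogarithmic, so the regret is $\widetilde O(\sqrt T/\alpha)$.

## 5 Lower Bounds under Local JDP

### 5.1 A Hard Kernel for Every Spectrum

Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ sum to one, and put $\tau_m^2=\sum_{j>m}\lambda_j$. Consider the stationary kernel on $[0,1]$ given by
$$k(x,x')=\sum_{j\ge1}\lambda_j\cos\big(2\pi\omega_j(x-x')\big).\tag{1}$$
For distinct positive integers $\omega_j$, its eigenvalues do not depend on the frequencies, and $\epsilon_{2m}\le\tau_m$.

**Theorem 2 (Matching Lower Bound).** Let $\omega_j=2^{j^2}$.

(a) The minimax regret is
$$\mathfrak R_k(T)=\widetilde\Theta\Big(\min_{m\ge1}\big\{T\tau_m+m^{3/2}\sqrt T/\alpha\big\}\Big).$$

(b) If the decision sets are i.i.d. from an unknown distribution, the minimax regret is still $\widetilde\Omega(\min_{m\ge1}\{T\tau_m+m\sqrt T/\alpha\})$.

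Both lower bounds use sets of at most $T^2$ actions.

*Proof (Sketch).* The frequencies let us embed an $m$-dimensional linear problem with unknown parameter $u$. Each decision set contains one action aligned with $u$, and many decoys aligned with samples from the posterior of $u$. The client cannot tell them apart.

A private report barely depends on the planted action, so its likelihood is nearly affine in $u$. Affine likelihoods keep the posterior strongly log-concave. The decoys therefore stay spread out, and no policy can probe any one direction strongly. With rewards of size $\Delta$, the posterior variance starts at order $m$ and falls by only $\widetilde O(\alpha^2\Delta^2/m^2)$ per round. ∎

### 5.2 A Floor for Every Kernel

**Proposition 1.** For all integers $S\ge1$ and $K\ge2$, even with i.i.d. decision sets, the minimax regret is at least
$$cT\min\big\{b_{SK}/\sqrt S,\ S\sqrt{K/n}\big\}.$$

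*Proof (Sketch).* Interpolate a tabular problem with $S$ contexts and $K$ arms on $SK$ well-conditioned points. ∎

## 6 The Range of Regret Exponents

To fill the space between these bounds, we need kernels whose information gain is large but inexpensive under privacy.

**Definition 3 (Localized Kernels).** For $a>0$, a kernel is *$a$-localized* if its domain has a binary tree of partitions, with $2^j$ cells at level $j\ge0$, such that for some $C_0\ge1$,
$$\sum_{Q\text{ at level }j}\mathrm{osc}_Q(f)^2\le C_0^2\,4^{-ja}\quad\text{whenever }\|f\|_k\le1.$$
Here $\mathrm{osc}_Q(f)=\sup_Qf-\inf_Qf$.

Let $k_1\oplus k_2$ be the kernel on a disjoint union $\mathcal D_1\sqcup\mathcal D_2$ that equals $k_i$ on $\mathcal D_i$ and vanishes between the two parts. Put
$$\eta(a)=\min\Big\{\frac a{2a+1},\frac{2a+1}{4a+6}\Big\}.$$

**Proposition 2.** Let $k=k_1\oplus k_2$, where $k_2$ is $a$-localized. For every $m\ge1$,
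$$\mathfrak R_k(T)\le T\epsilon_m(k_1)+\widetilde O\big(m^{3/2}\sqrt T/\alpha+Tn^{-\eta(a)}\big).$$
If $\mathcal D_1$ is empty, only the last term is needed.

*Proof (Sketch).* The server activates a random set of cells, whose optimistic indices compete with that of Algorithm 1. A cell accumulates privacy noise only while active. Few fine cells matter for any one $f$, so fine cells can be activated rarely. ∎

**Theorem 3 (Exact Range).** Fix $\alpha$ and $g\in(0,1)$. Then
$$\{r(k):g(k)=g\}=\Big[\max\Big\{\frac{1+g}2,\frac{1+4g}{2+4g}\Big\},\ \frac{1+5g}{2+4g}\Big].$$
Each $r$ in this interval is realized by a kernel with $\mathfrak R_k(T)=\widetilde\Theta(T^r)$.

*Proof.* Write $g=1/(2a+1)$. The endpoints are then $1-\eta(a)$ and $1-a/(2a+3)$.

*Upper endpoint.* For $g'\in(g,1)$, apply Corollary 1 with $N=\lceil T^{1/(1+2g')}\rceil$, and let $g'\downarrow g$.

*Lower endpoint.* For $a'>a$, Lemma 1(c) gives infinitely many $M$ with $b_M>M^{-a'}$. Note that $b_M$ is nonincreasing. Apply Proposition 1 twice:

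- $(S,K)=(1,M)$ and $T=\lceil M^{2a'+1}\rceil$ give regret $\Omega(TM^{-a'})$;
- $(S,K)=(\lfloor M/2\rfloor,2)$ and $T=\lceil M^{2a'+3}\rceil$ give regret $\Omega(TM^{-a'-1/2})$.

Hence $r(k)\ge1-\eta(a')$. Let $a'\downarrow a$.

*Attainment.* Given $r$ in the interval, choose $a'\ge a$ with $1-r=a'/(2a'+3)$. This is possible because $1-r\le\eta(a)<1/2$. Let $k_1$ be the kernel of Theorem 2 with $\lambda_j\propto j^{-1-2a'}$, so that $\tau_m\asymp m^{-a'}$. On $\{0,1\}^{\mathbb N}$, let
$$k_2(x,x')=(1-4^{-a})\sum_{j\ge0}4^{-ja}\,\mathbf 1\{x,x'\text{ share their first }j\text{ digits}\}.$$

This kernel has one feature for each finite prefix. At any point, the features of prefixes longer than $j$ have total norm at most $2^{-ja}$, so $\epsilon_{2^{j+1}}(k_2)\le2^{-ja}$. For a prefix cell $Q$ of length $j$, we also get $\mathrm{osc}_Q(f)\le2\cdot2^{-ja}\|\theta_Q\|$, where $\theta_Q$ collects the coefficients of the proper extensions of $Q$. These coefficient sets are disjoint within a level, so $k_2$ is $a$-localized.

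Take $k=k_1\oplus k_2$. Then $\epsilon_m(k)=O(m^{-a})$, and Lemma 1(b) gives $g(k)\le g$. Any $2^j$ points with distinct length-$j$ prefixes have Gram matrix at least $4^{-ja}I$. Repeating each point $\lceil4^{ja}\rceil$ times gives information gain at least $2^{j-1}\ln2$, so $g(k)=g$.

Theorem 2(a) gives regret $\widetilde\Omega(T^r)$. Proposition 2 with $m=\lceil T^{1/(2a'+3)}\rceil$ matches it. ∎

**Remark 1 (Same Eigenvalues, Different Regret).** Take $\lambda_j=6/(\pi j)^2$ in (1).

With $\omega_j=j$, we have $\int(f')^2=12\|f\|_k^2$ and $\mathrm{osc}_Q(f)^2\le|Q|\int_Q(f')^2$, so dyadic intervals make the kernel $\frac12$-localized. Also $g=1/2$: the upper bound is Lemma 1(b), and $N$ equispaced points have Gram eigenvalues at least $N\lambda_j/2$ for $j<N/2$. Proposition 2 and Theorem 3 give $r=3/4$.

With $\omega_j=2^{j^2}$, Theorem 2 gives $r=7/8$. It also gives $\widetilde\Omega(T^{5/6})$ for i.i.d. sets of polynomial size. On such sets, both kernels admit $\widetilde O(T^{3/4})$ regret without privacy (Valko et al., 2013), so this separation is caused by privacy.

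**Remark 2 (The Exponent $3/4$).** The conjectured bound $r(k)\ge3/4$ fails for every kernel with $g<1/4$ and holds for every kernel with $1/2\le g<1$. For each $g\in[1/4,1/2)$, it holds for some kernels and fails for others.

## 7 Discussion and Concluding Remarks

Under local privacy, information gain confines the regret exponent to an interval, and we have determined that interval. A kernel's position within it depends on geometry that its eigenvalues do not record, such as the placement of its frequencies.

Our upper bounds pass through the minimax theorem and do not provide an efficient algorithm. The upper endpoint uses an environment that sees past reports; for i.i.d. sets we prove a separation but do not determine the full range. It also remains to find a geometric quantity that gives the private regret of each individual kernel.

## A Appendix

### A.1 Preliminary Results

We use two published facts.

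**Restricted invertibility** (Spielman and Srivastava, 2012). If $w_1,\dots,w_N\in\mathbb R^{4M}$ satisfy $\sum_iw_iw_i^\top=I$, then some $M$ of them have Gram matrix at least $(M/N)I$.

**Brascamp–Lieb inequality** (1976). A density proportional to $e^{-\|u\|^2/2}$ times a log-concave function has covariance at most $I$. Applying this to its exponential tilts gives $\mathbb Ee^{\langle w,u-\mathbb Eu\rangle}\le e^{\|w\|^2/2}$ for all $w$.

*Proof of Lemma 1.* (a) Choose $x_i$ greedily to maximize $\sigma_i^2(x)=\langle\phi(x),(I+A_{i-1})^{-1}\phi(x)\rangle\le1$, where $A_i=\sum_{l\le i}\phi(x_l)\otimes\phi(x_l)$. Then
$$\ln2\sum_{i\le N}\sigma_i^2(x_i)\le\sum_{i\le N}\ln(1+\sigma_i^2(x_i))=\ln\det(I+A_N)\le2\gamma_N.$$
By monotonicity, $\sigma_{N+1}^2\le3\gamma_N/N$ everywhere. Let $P$ project onto the eigenvectors of $A_N$ with eigenvalue at least one. Its rank is at most $2\gamma_N/\ln2\le3\gamma_N$, and $\|\phi(x)-P\phi(x)\|^2\le2\sigma_{N+1}^2(x)$.

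(b) Split $\mathbf K=\mathbf K_1+\mathbf K_2$ according to $P$ and $I-P$. By concavity, $\ln\det(I+\mathbf K)\le\ln\det(I+\mathbf K_1)+\operatorname{tr}\mathbf K_2$. The matrix $\mathbf K_1$ has rank at most $m$ and eigenvalues at most $N$. Take the infimum over $\phi$ and $P$.

(c) Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of an $N$-point Gram matrix. Apply restricted invertibility to the rows of the matrix of its top $4M$ eigenvectors. This gives $b_M^2\ge\kappa_{4M}M/N$. Together with $\kappa_1\le N$, the hypothesis yields $\kappa_i\le CNi^{-1-2a}$. Summing $\ln(1+\kappa_i)$ gives $\gamma_N=O(N^{1/(2a+1)}\ln N)$. ∎

*Proof of Lemma 2.* Put $v=(v_1,\dots,v_4)/2$ and $\zeta=(\zeta_1,\dots,\zeta_4)$. Draw $\varsigma$ uniformly from $[-1,1]$, and take $h=\operatorname{sign}(\|v\|\operatorname{sign}\langle\zeta,v\rangle-\varsigma)$. Then
$$\mathbb E[Z\mid\zeta,D,y]=\tanh(\alpha/2)\,\|v\|\operatorname{sign}\langle\zeta,v\rangle.$$
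Now use $\mathbb E[\zeta\operatorname{sign}\langle\zeta,v\rangle]=\sqrt{2/\pi}\,v/\|v\|$. ∎

*Proof of Lemma 3.* By compactness, take a finite $T^{-2}$-net of $\mathcal D$ in feature distance, and a finite $T^{-2}$-net of the unit ball in supremum norm. Restrict actions and functions to these nets, and rewards to $\pm1$. A one-bit server and an adaptive environment then each have finitely many pure strategies. By von Neumann's theorem, one mixed server strategy has regret at most $V$ against every such environment.

To run it in the original problem, the client rounds its actions to the net and plays a preimage of the selected point. It also rounds its reward to $\pm1$ without bias. The mean reward differs from that in the finite game by at most $2T^{-2}$. The two interactions can thus be coupled to agree with probability at least $1-1/T$, with the finite environment simulating the original one. Their expected regrets differ by $O(1)$. ∎

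### A.2 Regret Bounds

We analyze Algorithm 1 in a form that allows a competitor. Suppose $\|\phi(x)-P\phi(x)\|\le\epsilon$ on $\mathcal D_1\subseteq\mathcal D$. In round $t$, put
$$F(\rho)=\max_{x\in D_t\cap\mathcal D_1}\ \mu(x)+\rho\|s(x)\|,\qquad U=\max\{F(R),U'\}.$$
The competing index $U'$ may depend on the server's past, on $D_t$, and on fresh coins independent of $R$.

On the event $\mathcal W=\{F(R)>U'\}$, the client plays the maximizer of $F(R)$ and transmits $v_1$. Otherwise it follows the competitor and sets $v_1=0$. It always transmits $v_2$. The vectors $v_3,v_4$ are left to the competitor.

**Lemma 4.** In this setting,
$$\sum_t\mathbb E\Big[\big(\max_{D_t\cap\mathcal D_1}f-U\big)_++(U-f(x_t))\mathbf 1_{\mathcal W}\Big]\le T\epsilon+Cm^{3/2}\sqrt T\,\frac{\ln T}\alpha.$$

*Proof.* Write $B=R\|s(x_t)\|\mathbf 1_{\mathcal W}$. The round's coins are independent of $(f,\xi,D_t)$ and the past. Hence the second term in the bracket has expectation $\mathbb EB$.

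*Step 1: optimism.* Condition on the server's past, $D_t$ and the competitor's coins. We may assume $D_t\cap\mathcal D_1\ne\emptyset$. Then $V=\max\{F(0),U'\}$ is fixed, and $-1\le V\le U$. If $\|\mathbf M_t\|_F>1/2$, the first term is at most $2\le4\|\mathbf M_t\|_F$.

Otherwise, the conditional second-moment matrix of $(1,z)$ is at least $I/2$. Its Schur complement $\mathbf C=\mathrm{Cov}_t(z|D_t)$ is then also at least $I/2$. Least-squares regression on $(1,z)$ under the conditional law gives
$$f(x)=\mu(x)+\big\langle s(x),\mathbf C^{-1}(z-\mathbb E_t[z|D_t])\big\rangle+e(x).$$

To bound the residual $e$, write
$$f(x)=\langle\vartheta,P\phi(x)\rangle+\langle\theta,(I-P)\phi(x)\rangle-\langle\xi,P\phi(x)\rangle.$$
The first summand is affine in $z$. So $e(x)=\langle\theta^\circ,(I-P)\phi(x)\rangle-\langle\xi^\circ,P\phi(x)\rangle$, where $\theta^\circ,\xi^\circ$ are the regression residuals of $\theta,\xi$. Their second moments are at most $1$ and $T^{-2}$. Therefore $\sup_{\mathcal D_1}|e|$ has conditional mean at most $\epsilon+1/T$.

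Let $L=\|\mathbf C^{-1}(z-\mathbb E_t[z|D_t])\|$ and $\bar R=\sqrt{2mT}$. The second moment of $L$ is $\operatorname{tr}\mathbf C^{-1}\le2m$. By Markov's inequality, $\min(L,\bar R)$ is stochastically dominated by $R$, and $L>\bar R$ has probability at most $1/T$. Moreover,
$$\big(\max_{D_t\cap\mathcal D_1}f-V\big)_+\le\big(F(\min(L,\bar R))-V\big)_++\sup_{\mathcal D_1}|e|+2\cdot\mathbf 1\{L>\bar R\}.$$
The function $F$ is nondecreasing. If $F(R)>V$, then $\mathcal W$ holds and $V\ge\mu(x_t)$, so $(F(R)-V)_+\le B$. Altogether, round $t$ contributes at most
$$2\,\mathbb EB+4\,\mathbb E\|\mathbf M_t\|_F+\epsilon+3/T.\tag{2}$$

*Step 2: transmission.* Let $\mathbf N_t=\mathbb E_{t+1}\mathbf H$, where $\mathbf H$ is the matrix of round $t$. It contains $\mathbb E_{t+1}z$ as a block. Given the server's past, $D_t$ and the policy coins, the mean of $\langle z,v_1\rangle$ is $\frac12\|s(x_t)\|\mathbf 1_{\mathcal W}$. Lemma 2 and Cauchy–Schwarz give
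$$\mathbb EB=\frac2{c_\alpha}\mathbb E\big[R\langle\mathbb E_{t+1}z,\hat v_1\rangle\big]\le\frac2{c_\alpha}\sqrt{m\,\mathbb ER^2}\,\sqrt{\mathbb E\|\mathbf N_t\|_F^2}.$$
Here we used that $\|\hat v_1\|=\|\zeta_1\|$ is independent of $R$. Also $\mathbb ER^2=2m(1+\ln T)$. Similarly,
$$\mathbb E\|\mathbf M_t\|_F=\mathbb E\langle\mathbf H,v_2\rangle=\frac1{c_\alpha}\mathbb E\langle\mathbf N_t,\hat v_2\rangle\le\frac{m+1}{c_\alpha}\sqrt{\mathbb E\|\mathbf N_t\|_F^2}.$$

*Step 3: potential.* One report multiplies the posterior density by at most $e^\alpha<3$. So the eigenvalues of $\mathbf N_t$ lie in $(-1,2]$, where $\ln(1+x)\le x-x^2/5$. We have $\mathbb E_t\mathbf N_t=0$, and the Schur complement formula gives $\det(I+\mathbf N_t)=\det\Sigma_{t+1}/\det\Sigma_t$. Hence
$$\sum_t\mathbb E\|\mathbf N_t\|_F^2\le5\,\mathbb E\ln\frac{\det\Sigma_1}{\det\Sigma_{T+1}}\le5m\ln(1+T^2).$$
The last step uses $\operatorname{tr}\Sigma_1\le1+T^{-2}$ and $\Sigma_{T+1}\succeq I/(mT^2)$. Sum (2) and apply Cauchy–Schwarz over $t$. ∎

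*Proof of Theorem 1.* Take $\mathcal D_1=\mathcal D$ and $U'=-\infty$. The bracket in Lemma 4 then bounds the regret of the round. Apply Lemma 3 and let $\epsilon\downarrow\epsilon_m$. ∎

*Proof of Proposition 2.* By Lemma 3, consider a known finite environment. We construct the competitor in Lemma 4 and show that, conditionally on $f$,
$$\sum_t\mathbb E\Big[\big(\max_{D_t\cap\mathcal D_2}f-U\big)_++(U-f(x_t))\mathbf 1_{\mathcal W^c}\Big]=\widetilde O(T\delta),\qquad\delta=n^{-\eta(a)}.\tag{3}$$
The brackets in (3) and Lemma 4 together bound the regret of a round, so this suffices.

*Active cells.* Let $J\ge0$ be least with $C_02^{-Ja}\le\delta$. Levels $0,\dots,J$ contain $O(\delta^{-1/a})=O(T)$ cells. In each round, the server activates each level-$j$ cell $Q$ independently with probability
$$q_Q=q_j=\min\{1,\ C_12^{-j(2a+1)}\delta^{-2}\}.$$
A large constant $C_1$ ensures $q_0=1$ and $q_J\ge\delta^{1/a}\ge1/T$.

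*Estimates.* On $\mathcal W^c$, one active cell containing $x_t$ will *win* the round. The client transmits that cell's coordinate vector as $v_3$, and $v_4=y_tv_3$. Both vectors are zero on $\mathcal W$.

Let $N_Q$ count the earlier wins of $Q$, and let $S_Q$ sum $f(x_\tau)$ over them. The server estimates these by $\hat N_Q,\hat S_Q$, adding the $Q$-coordinates of $\hat v_3/c_\alpha$ and $\hat v_4/c_\alpha$ whenever $Q$ is active.

The errors are martingales. Their increments vanish when $Q$ is inactive and are conditionally $(C/\alpha)$-sub-Gaussian otherwise. A Chernoff bound limits the number of activations to $2q_QT+C\ln T$. By Azuma's inequality and a union bound, with probability at least $1-1/T$ all errors stay below
$$H_Q=C\ln T\,\sqrt{q_QT}/\alpha.$$
Call this event $\mathcal E$.

Set $\tilde N_Q=\max(\hat N_Q,H_Q)$ and $w_Q=3H_Q/\tilde N_Q\le3$. Let $I_Q$ be the interval with center $\hat S_Q/\tilde N_Q$ and radius $w_Q+\delta$. Call $Q$ *flat* if $\mathrm{osc}_Q(f)\le\delta$. On $\mathcal E$ we have $|\tilde N_Q-N_Q|\le H_Q$. For flat $Q$ and $x\in Q$, it follows that
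$$|\hat S_Q-\tilde N_Qf(x)|\le2H_Q+\delta N_Q\le3H_Q+\delta\tilde N_Q,$$
so $f(x)\in I_Q$.

*Policy.* Define $\hat f(x)$ by projecting $0$ successively onto the intervals of the cells containing $x$, from the root to level $J$, and finally onto $[-1,1]$. Descendants of flat cells are flat, and projection onto an interval containing $f(x)$ cannot increase the error. Thus, on $\mathcal E$,
$$|\hat f(x)-f(x)|\le2w_Q+2\delta\quad\text{for every flat }Q\ni x.\tag{4}$$
Give $Q$ the index $U^Q=\max_{D_t\cap Q}\hat f+2w_Q$, and let $U'$ be the largest active index. On $\mathcal W^c$, a cell attaining $U'$ wins and its maximizer is played. Let $W$ be the winner's $w_Q$, with $W=0$ on $\mathcal W$.

*Regret of a round.* All level-$J$ cells are flat, so the maximal flat cells form a partition $\mathcal P$. Put $G=\sum_{Q\in\mathcal P}(U^Q-U)_+$. On $\mathcal E$, (4) bounds the first term of (3) by $G+2\delta$.

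If a cell wins and $x_t\in Q\in\mathcal P$, then $2w_Q\le U+G-\hat f(x_t)=2W+G$. By (4), $U-f(x_t)\le4W+G+2\delta$. So the bracket in (3) is at most $4W+2G+4\delta$ on $\mathcal E$. It is always bounded by a constant.

*Summing over rounds.* Let $\Psi_Q$ sum $w_Q$ over the wins of $Q$. On $\mathcal E$, $\tilde N_Q\ge(N_Q+H_Q)/3$. Summing over successive wins gives $\mathbb E\Psi_Q\le9H_Q(1+\ln T)+3$.

The root contributes nothing to $G$. For any other $Q$, let $U^{-Q}$ be the maximum of $F(R)$ and the other active indices. It does not depend on the coin of $Q$. Since the root is active,
$$(U^Q-U)_+\le(U^Q-U^{-Q})_+\le2w_Q.$$
When the middle term is positive, $Q$ wins if it is active, which has conditional probability $q_Q$. Therefore $\sum_t\mathbb E(U^Q-U)_+\le2\,\mathbb E\Psi_Q/q_Q$.

Each non-root cell of $\mathcal P$ has a non-flat parent. By Definition 3, level $j$ therefore contains $O(2^jq_j)$ cells of $\mathcal P$. The left side of (3) is consequently at most
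$$4T\delta+\widetilde O\Big(\frac T{\sqrt n}\sum_{j\le J}2^j\sqrt{q_j}\Big).$$
Finally, $2^j\sqrt{q_j}=O(\min\{2^j,2^{j(1/2-a)}/\delta\})$. This is $O(\delta^{-1/(2a)})$ when $a\le1/2$, and $O(\delta^{-2/(2a+1)})$ when $a\ge1/2$. In both cases it is $O(\delta\sqrt n)$, which proves (3). ∎

### A.3 Lower Bounds

Our randomized environments do not depend on the server's strategy, except through the messages it has sent. We may therefore fix the server's coins. Rewards are $\pm1$, and the regret of a round is at most $2\Delta$, where $\Delta$ is chosen below.

**Reduction to bounded densities.** Use the output law of $\mathcal M_t$ at one fixed input as a reference probability measure. For each input, discard the singular part of the output law and clip its density to $[e^{-\alpha},e^\alpha]$. By privacy, this removes mass at most $\beta$ and adds mass at most $\beta$. Restore total mass one by mixing the density with the constant $e^{-\alpha}$ or $e^\alpha$.

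Each output law changes by at most $2\beta$ in total variation. Since $\beta\le T^{-2}$, the expected regret changes by at most $4\Delta$, which is negligible. We work with the modified mechanisms. Given $D$ and $f$, the report then has density
$$1+A(Z,D)+\sum_{x\in D}B(Z,D,x)f(x)\ \ge\ \tfrac13,\qquad|A|\le2\alpha,\quad|B(Z,D,x)|\le2\alpha\,\pi_t(x|D).\tag{5}$$
For two mixtures $p,p'$ of such densities, $\mathrm{KL}(p\|p')\le\chi^2(p\|p')\le3\int(p-p')^2$.

*Proof of Proposition 1.* Split $SK$ points attaining $b_{SK}$ into $S$ groups of size $K$. Each decision set is a uniformly random group. At the start, mark one uniformly random point in each group. Let $f$ be the minimum-norm interpolant of the value $\Delta$ at marked points and $0$ at the others, where
$$\Delta=\min\{b_{SK}/\sqrt S,\ S\sqrt{K/n}/10\}.$$
Then $\|f\|_k\le\Delta\sqrt S/b_{SK}\le1$.

Fix a group $D$ and all other marks. Let $\mathbb P_x$ be the law of the reports when $x\in D$ is marked, and $\mathbb P_0$ the law when no point of $D$ is marked. By (5), the report densities differ by at most $2\alpha\Delta\pi_t(x|D)/S$. The chain rule gives $\sum_{x\in D}\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le12n\Delta^2/S^2$. By Pinsker's and Jensen's inequalities,
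$$\frac1K\sum_{x\in D}\mathbb E_x\Big[\frac1T\sum_t\pi_t(x|D)\Big]\le\frac1K+\sqrt{\frac{6n\Delta^2}{S^2K}}\le\frac34.$$
Averaging over groups and marks gives regret at least $T\Delta/4$. ∎

**Lemma 5 (A Planted Entry Is Hidden).** Let $h$ be a vector-valued function of a list of $K$ entries, with $\|h\|\le1$. Let $h_*$ be its mean when the entries are i.i.d. from $\rho$. Let $h_u$ be its mean when a uniformly chosen entry is replaced by $u$. Then $\mathbb E_{u\sim\rho}\|h_u-h_*\|^2\le1/K$.

*Proof.* Put $h^{(i)}(u)=\mathbb E[h\mid u_i=u]-h_*$. The variables $h^{(i)}(u_i)$ are projections of $h$ onto mutually orthogonal subspaces of $L^2$, so $\sum_i\mathbb E\|h^{(i)}\|^2\le1$. Apply Jensen's inequality to $h_u-h_*=K^{-1}\sum_ih^{(i)}(u)$. ∎

*Proof of Theorem 2.* The upper bound follows from Theorem 1 and $\epsilon_{2m}\le\tau_m$. For the lower bounds, let $K=T^2$ and $\ell=1+\frac12\sqrt{2\ln(2K)}$. Fix $m\ge C_2\ln T$, where $C_2$ is a large absolute constant, and $0<\Delta\le\tau_{2m}$.

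*Step 1: embedding a cube.* For $1\le i\le m$, let $I_i=\{m+i,2m+i,\dots\}$ and $\Lambda_i=\sum_{j\in I_i}\lambda_j$. Monotonicity gives $\Lambda_i\ge\sum_{l\ge2}\lambda_{lm}\ge\tau_{2m}^2/m$. For $u\in[-1,1]^m$, define
$$\psi_i(x)=\frac1{\Lambda_i}\sum_{j\in I_i}\lambda_j\cos(2\pi\omega_jx),\qquad f_u(x)=\frac\Delta m\langle u,\psi(x)\rangle.$$
Then $|f_u|\le\Delta$ and $\|f_u\|_k^2\le\Delta^2m^{-2}\sum_i\Lambda_i^{-1}\le1$.

Given $v\in[-1,1]^m$, define $x(v)\in[0,1]$ by its binary digits. For $j\in I_i$, positions $j^2+1,\dots,(j+1)^2$ hold the first $2j+1$ digits of $\arccos(v_i)/(2\pi)$. The other digits are zero. Then $|\cos(2\pi\omega_jx(v))-v_i|\le\pi4^{-j}$, and so $\|\psi(x(v))-v\|\le1$.

*Step 2: one round with decoys.* Let $\rho$ be a density on the cube, proportional to $e^{-\|u\|^2/2}$ times a log-concave function. Denote its mean by $\bar u$ and its covariance by $\Sigma\preceq I$. Draw $u_1,\dots,u_K$ independently from $\rho$, and replace a uniformly chosen entry by the true parameter $u$. Offer the actions
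$$x^i=x\big((u_i-\bar u)/2\big),\qquad i=1,\dots,K.$$
We regard the policy as a distribution over list positions, assigning each action to its first occurrence.

Before the replacement, any list-dependent weights with $\sum_i|a_i|\le1$ satisfy
$$\Big\|\mathbb E\sum_ia_i\psi(x^i)\Big\|\le\sup_{\|w\|=1}\mathbb E\max_i|\langle w,\psi(x^i)\rangle|\le\ell.\tag{6}$$
The last step uses Step 1, the Brascamp–Lieb inequality and the sub-Gaussian maximal inequality.

Let $p_u$ be the report density. Let $\tilde p_u$ be the report density when rewards follow $f_u$ but no entry is replaced. By (5), the density given the list has the form $1+A+\langle u,\mathbf b\rangle$, where $\mathbf b=\frac\Delta m\sum_xB(Z,D,x)\psi(x)$ has norm at most $2\alpha\Delta/\sqrt m$. Averaging over lists and using (6),
$$\tilde p_u(Z)=1+A_*(Z)+\langle u,\mathbf b_*(Z)\rangle,\qquad\|\mathbf b_*(Z)\|\le2\alpha\Delta\ell/m.\tag{7}$$
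Applying Lemma 5 to $A$ and $\mathbf b$, with $\|u\|\le\sqrt m$, gives for every $Z$
$$\mathbb E_{u\sim\rho}\big(p_u(Z)-\tilde p_u(Z)\big)^2\le16\alpha^2/K.\tag{8}$$

Suppose now that $u\sim\rho$. The planted action has mean value at least $\frac\Delta m(\frac12\operatorname{tr}\Sigma-\sqrt m)$. The played action has mean value $\frac\Delta m\mathbb E\langle u,h_u\rangle$, where $h=\sum_x\pi_t(x|D)\psi(x)$. By (6) and Lemma 5, this is at most $\Delta(\ell/\sqrt m+1/\sqrt K)$. So the expected regret of the round is at least
$$\Delta\Big(\frac{\operatorname{tr}\Sigma}{2m}-\frac{\ell+1}{\sqrt m}-\frac1T\Big)\ge\Delta\Big(\frac{\operatorname{tr}\Sigma}{2m}-\frac1{40}\Big).\tag{9}$$

*Step 3: adaptive decision sets.* Draw $u$ from $\rho_1\propto e^{-\|u\|^2/2}$ on the cube. Each coordinate has density at least $e^{-1/2}/2$, and hence variance at least $1/5$. In round $t$, the environment uses Step 2 with $\rho_t$, and then updates
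$$\rho_{t+1}(u')\propto\rho_t(u')\,\tilde p_{u'}(Z_t).$$
Each factor is positive and affine on the cube, hence log-concave. Step 2 therefore applies in every round. Let $\bar u_t,\Sigma_t$ be the mean and covariance of $\rho_t$.

Let $\mathbb P$ be the law of $(u,Z_1,\dots,Z_T)$. Let $\tilde{\mathbb P}$ be the law when reports are instead drawn from $\tilde p_u$. Under $\tilde{\mathbb P}$, the posterior of $u$ is exactly $\rho_t$. By (8) and the chain rule,
$$\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le48n/K\le48/T.$$
By (7),
$$\|\bar u_{t+1}-\bar u_t\|=\frac{\|\Sigma_t\mathbf b_*(Z_t)\|}{\tilde p_{\bar u_t}(Z_t)}\le\frac{6\alpha\Delta\ell}m.$$
If $\Delta\le m^{3/2}/(20\ell\sqrt n)$, the law of total variance gives, for all $t\le T$,
$$\tilde{\mathbb E}\operatorname{tr}\Sigma_t\ge\frac m5-\frac{36n\Delta^2\ell^2}{m^2}\ge\frac m{10}.$$

In the actual environment, the expected regret of round $t$ given $(u,Z_{<t})$ is a function with values in $[0,2\Delta]$. By (9), its mean under $\tilde{\mathbb P}$ is at least $\Delta/40$. By Pinsker's inequality, its mean under $\mathbb P$ is at least $\Delta/80$ for large $T$. Thus
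$$\mathfrak R_k(T)\ge cT\min\{\tau_{2m},\ m^{3/2}/(\ell\sqrt n)\}.\tag{10}$$

*Step 4: i.i.d. decision sets.* Use $\rho_1$ in every round, so that the sets are i.i.d. given $u$. Let $\mathbb P_0$ draw $u\sim\rho_1$ and, independently, draw reports with densities $\tilde p_0=1+A_*$. Since $\rho_1$ is centered with covariance at most $I$, (7) and (8) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le96n/K+24n\Delta^2\ell^2/m^2.$$
For $\Delta\le cm/(\ell\sqrt n)$ and large $T$, this is a sufficiently small constant. Under $\mathbb P_0$, the conditional law of $u$ is always $\rho_1$, so (9) applies with $\operatorname{tr}\Sigma\ge m/5$. Pinsker's inequality then gives (10) with $m$ in place of $m^{3/2}$.

*Step 5: choosing $m$.* Put $\chi=3/2$ for part (a) and $\chi=1$ for part (b). Let $m$ be the least integer with $m\ge C_2\ln T$ and $\tau_{2m}\le m^\chi/\sqrt n$. The minimum in the theorem is then $O(Tm^\chi/\sqrt n)$.

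If $m-1\ge C_2\ln T$, then $\tau_{2(m-1)}>(m-1)^\chi/\sqrt n$. Step 3 or Step 4, applied at $m-1$, matches the minimum up to logarithms. Otherwise $m=O(\ln T)$. Since $b_2>0$, Proposition 1 with $(S,K)=(1,2)$ gives $\Omega(T/\sqrt n)$, which again matches up to logarithms. ∎
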